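# The Price of Automatic Relevance Determination in Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) needs a tolerance for each summary statistic, and the best tolerances depend on the observation. We determine, up to logarithmic factors, how many simulations it takes to learn them. The benchmark is an oracle that selects $s$ of $n$ statistics and their tolerances separately for each observation, and accepts at least a fraction $t$ of simulations. The law of the statistics is arbitrary. At fixed accuracy, matching the oracle takes about $1/t$ simulations when $s\le3$ and about $1/t^2$ when $s\ge4$. If the tolerances span $K$ octaves, the overhead for $s\ge4$ is $\min\{K^{\lfloor s/2\rfloor-1},1/t\}$. One estimator attains these bounds with logarithmic dependence on $n$, and adaptive simulation cannot improve them. Kernels with a full covariance cannot be learned at any budget. We also show that maximizing the marginal surrogate likelihood asymptotically ranks the statistics uniformly at random.

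## 1 Introduction

Many scientific models are programs that produce data but cannot report its probability. ABC infers their parameters by keeping the simulations whose summary statistics fall near the observed ones. Its accuracy and its cost both depend on the meaning of "near": which statistics are compared, and how closely.

The right choice changes with the observation. Extinction time may say everything about a population that dies out and nothing about one that cycles. Hsu and Ramos (2019) therefore proposed to learn one tolerance per statistic for the observation at hand, by maximizing a marginal surrogate likelihood. This is automatic relevance determination (ARD). Their convergence theorems keep the tolerances fixed. They leave open whether this objective, or any other method, can learn them.

We compare with an oracle that knows the posterior. For each observation it picks tolerances on at most $s$ statistics, with bias at most $\eta$ and acceptance probability at least $t$. It reaches squared error of order $\eta^2$ with $1/(t\eta^2)$ simulations. The table gives the minimax cost of reaching that error without the oracle, up to logarithms and constants depending on $s$.

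| Kernels available to the oracle | Simulations needed |
|---|---|
| $s\le3$, any tolerances | $1/(t\eta^2)$ |
| $s\ge4$, tolerances spanning $K$ octaves | $\min\{K^{\lfloor s/2\rfloor-1},1/t\}/(t\eta^2)$ |
| $s\ge4$, any tolerances | $1/(t^2\eta^2)$ |
| Full covariance on three statistics | No finite number |

The argument consists of (1) a *model* that compresses the oracle's choices into a short list of simulations, (2) a *learning* rule for that model, with a limit theorem showing why the marginal surrogate likelihood cannot serve, and (3) matching bounds for *inference*. The results concern the number of simulations. We do not claim that the estimator is computationally efficient.

## 2 Likelihood-Free Inference

A simulator $p(dx\mid\theta)$ returns a vector $x\in\mathbb R^n$ of summary statistics. The prior $p(d\theta)$ is known and is not a point mass. We write $P$ for the prior predictive law of $x$, and $y$ for the observation.

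A vector $\epsilon$ of tolerances defines the acceptance box
$$R(y,\epsilon)=\{x:|x_l-y_l|\le\epsilon_l\text{ for all }l\},$$
where $\epsilon_l=\infty$ discards statistic $l$. Rejection ABC returns the empirical law of the parameters whose outputs lie in this box. Finite tolerances are taken from a range $[\epsilon_{\min},\epsilon_{\max}]$, which may be all of $[0,\infty)$. We put
$$K=1+\log_2(\epsilon_{\max}/\epsilon_{\min})\in[1,\infty].$$

A common alternative to the box is the Gaussian kernel $\kappa_\epsilon(y,x)=\prod_l\mathcal N(y_l\mid x_l,\epsilon_l^2)$. If this kernel, scaled to height one, accepts with probability $t$, then the box with half-widths $\epsilon_l\sqrt{2\log(2/t)}$ accepts with probability at least $t/2$. We therefore state the benchmark for boxes.

## 3 Anchored Likelihood-Free Inference

We first define the loss and the oracle, and then treat the model, learning and inference in turn. Constants $c_s,C_s>0$ depend only on $s$.

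### 3.1 Conditional Mean Embeddings and the Oracle

Let $\ell$ be a measurable characteristic kernel on parameters, with $\ell(\theta,\theta)\le1$ and a separable reproducing kernel Hilbert space. The posterior is represented by its conditional mean embedding
$$f(x)=\mathbb E[\ell(\Theta,\cdot)\mid X=x].$$
The *risk* of an estimator is $\mathbb E\|\hat f(Y)-f(Y)\|^2$, where $Y\sim P$ is independent of the simulations. This is the expected squared maximum mean discrepancy from the exact posterior.

**Definition.** A simulator is *$(s,t,\eta,\delta)$-tunable* if there are a version of $f$ with $\|f\|\le1$, a measurable set $G$ with $P(G)\ge1-\delta$, and a measurable map $y\mapsto\epsilon(y)$, such that for all $y\in G$:

1. at most $s$ entries of $\epsilon(y)$ are finite, and they lie in $[\epsilon_{\min},\epsilon_{\max}]$;
2. $P(R(y,\epsilon(y)))\ge t$;
3. $\|f(x)-f(y)\|\le\eta$ for every $x\in R(y,\epsilon(y))$.

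Given $\epsilon(y)$ and $m$ simulations, rejection ABC has mean squared error at most $\eta^2+4/(mt)$ at each $y\in G$.

The law $P$ need not have a density, and the oracle's choices may vary with $y$ in any way. Condition 3 applies to the whole box, including parts that $P$ rarely or never visits. Section 5.3 shows that this cannot be dropped.

### 3.2 Model: Anchors and Records

Draw three independent batches of $m$ pairs $(\theta,x)$ from the prior and the simulator.

The first $N$ outputs of batch I are the *anchors* $z_1,\dots,z_N$. A *claim* is a pair $c=(a,S)$ with $a\le N$, $S\subseteq[n]$ and $|S|\le s$. At a point $y$, it asserts that the posterior is nearly constant on
$$M(y,c)=\{x:|x_l-y_l|\le\max(|z_{a,l}-y_l|,\epsilon_{\min})\text{ for all }l\in S\}.$$
This box is centered at $y$ and contains $z_a$. For claims $c=(a,S)$ and $c'=(a',S')$, put
$$I_y(c,c')=\{l\in S\cap S':|z_{a',l}-y_l|<|z_{a,l}-y_l|\}.$$
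We say that $c$ *must answer* $c'$ at $y$ if $|I_y(c,c')|\le s/2$. The sets $I_y(c,c')$ and $I_y(c',c)$ are disjoint subsets of $S\cap S'$. Hence, **of any two claims, at least one must answer the other**. This is the source of the exponent $\lfloor s/2\rfloor$.

Batch II supplies a dictionary $\mathcal V$. It consists of the averages of $\ell(\theta_j,\cdot)$ over the nonempty subsets of the batch cut out by boxes that constrain at most $s$ statistics. Thus $|\mathcal V|\le(nm^2)^s$.

A *record* is a pair $(x,c)$, where $x$ is an output of batch II and $c$ is a claim. Given a list of records, anchor $a$ *reaches* a set if that set meets $M(x,(a,S))$ for some record $(x,(a,S))$ in the list.

A *rule* $g$ consists of $s$, $N$, values $v_1,\dots,v_N\in\mathcal V$, and a list of $B\le m$ records. It is evaluated as follows.

**Algorithm 3.1: Evaluating a rule at $y$**

1. Call $c=(a,S)$ *admissible* if $a$ reaches $M(y,c')$ for every $c'$ that $c$ must answer at $y$.
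2. For each admissible $c=(a,S)$, compute $D(c)=\max\{\|v_a-v_b\|:b\text{ reaches }M(y,c)\}$.
3. Return $g(y)=v_a$ for an admissible claim with least $D$. Break ties in a fixed order, and return $v_1$ if no claim is admissible.

Every claim must answer itself, so the maximum in step 2 is over a nonempty set.

### 3.3 Learning: Marginal Likelihood and Predictive Weights

For simulations $(\theta_j,x_j)_{j\le m}$, with parameters drawn independently from a proposal $\pi$, Hsu and Ramos maximize
$$q(y;\epsilon,\beta,\lambda)=\sum_{j=1}^m\big[(L+m\lambda I)^{-1}\boldsymbol\mu\big]_j\,\kappa_\epsilon(y,x_j).$$
Here $L$ is the Gram matrix of a Gaussian kernel $\ell_\beta$. The vector $\boldsymbol\mu$ lists the prior embedding $\mu_\Theta=\int\ell_\beta(\theta,\cdot)\,p(d\theta)$ at the points $\theta_j$. The next theorem identifies the maximizer. Its proof is in Appendix A.6.

**Theorem 3.1.** *Let $n\ge2$ and $y\in(0,1)^n$. Assume that the simulator has uniformly bounded densities on $[0,1]^n$, which are positive at $y$ and continuous at $y$ uniformly in $\theta$. Maximize $q$ over all $\epsilon\in(0,\infty)^n$ and over $(\beta,\lambda)$ in a fixed compact set of positive values. As $m\to\infty$, a maximizer $\hat\epsilon$ exists with probability tending to one, and there is a random index $J$ such that*
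$$\frac{\hat\epsilon_l}{|x_{J,l}-y_l|}\to1\quad(l\le n),\qquad\frac{\kappa_{\hat\epsilon}(y,x_J)}{\sum_j\kappa_{\hat\epsilon}(y,x_j)}\to1$$
*in probability. Moreover, $(-\log\hat\epsilon_l/\log m)_{l\le n}$ converges in law to the uniform distribution on the simplex $\{\omega\ge0:\sum_l\omega_l=1\}$.*

The learned kernel thus fits a single simulation. If one statistic is informative and the rest are independent noise, the informative one is ranked first with limiting probability $1/n$. The theorem concerns global maximizers, and does not describe a local search at a fixed budget.

We instead score a rule by how well it predicts the parameters of batch III. Define a hyperprior $w_0$ by drawing $s\in[n]$, $N\in[m]$ and $B\in\{0,\dots,m\}$ uniformly, and then each value and record uniformly. For $m\ge3$ and an absolute constant $C$,
$$\log\frac1{w_0(g)}\le Cs(N+B)\log(mn).\tag{3.1}$$
With $(\theta_i,x_i)$ running through batch III, set
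$$w_j(g)\propto w_0(g)\exp\Big(-\frac18\sum_{i\le j}\|\ell(\theta_i,\cdot)-g(x_i)\|^2\Big),\qquad\hat f=\frac1m\sum_{j=0}^{m-1}\sum_gw_j(g)\,g.\tag{3.2}$$

### 3.4 Inference: The Cost of Matching the Oracle

The estimate $\hat f(y)$ is the embedding of a mixture of rejection ABC posteriors, so it can be sampled directly. Its only input besides $\ell$ and the simulations is $\epsilon_{\min}$, which may be zero. Define
$$r=\max\{1,\lfloor s/2\rfloor\},\qquad\Gamma=\min\{K^{r-1},1/t\},$$
with $\infty^0=1$. The upper bound is proved in Appendices A.1–A.4.

**Theorem 3.2.** *For $m\ge3$, all $(s,t,\eta,\delta)$ with $1\le s\le n$ and $0<t\le1$, and every $(s,t,\eta,\delta)$-tunable simulator,*
$$\mathbb E\|\hat f(Y)-f(Y)\|^2\le242\,\eta^2+4\delta+C_s\,\frac{\Gamma}{mt}\,(\log m)^2\log(mn).$$

The factor $\Gamma$ is necessary, even for an algorithm that knows $P$ and chooses each parameter after seeing all earlier outputs. This is proved in Section 5.1.

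**Theorem 3.3.** *There is $c_0>0$, depending only on the prior and $\ell$, with the following property. Let $1\le s\le n$ and $t\le1/8$. Every algorithm that makes $m$ adaptive simulator calls has risk at least*
$$c_0c_s\min\Big\{1,\frac{\Gamma}{mt}\Big\}$$
*on some $(s,t,0,0)$-tunable simulator.*

For unrestricted tolerances, $\Gamma=1$ when $s\le3$ and $\Gamma=1/t$ when $s\ge4$. The fourth statistic squares the dependence on $1/t$, and further statistics do not raise the exponent again.

## 4 Related Work

Nunes and Balding (2010) observed that the best summary statistics depend on the dataset. Fearnhead and Prangle (2012), Stoehr et al. (2015), Hsu and Ramos (2019), and Sirén and Kaski (2020) give procedures that adapt the comparison to the observation. Barber et al. (2015) determine the rate of ABC for a given distance. These works do not bound the cost of matching an oracle that chooses the distance.

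The closest theory concerns local bandwidth selection. With one bandwidth, the neighborhoods of $y$ are nested, and adaptation is possible for very general designs (Kpotufe and Garg, 2013; Balsubramani et al., 2019). Anisotropic selection has been analyzed in white noise (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2008), and for design densities bounded below (Lafferty and Wasserman, 2008; Bertin et al., 2016). The law of summary statistics is generated by the simulator and need not be so regular. Xu et al. (2026) allow arbitrary designs, but compete with one decision tree of bounded size. The oracle here has no such global description. To our knowledge, neither the bound $1/t^2$ nor the transition at four statistics was known. The proof of Theorem 3.2 uses only that the response is bounded, so it also applies to ordinary regression.

Several tools are borrowed. Boxes spanned by a query and a sample point appear in Lin and Jeon (2006) and Biau and Devroye (2010), as does the $(\log m)^{n-1}$ growth behind Theorem 3.1. Steps 2 and 3 of Algorithm 3.1 follow Birgé's (2006) estimation by pairwise tests. The weights (3.2) form a progressive mixture (Catoni, 2004; Juditsky et al., 2008). Records are a form of sample compression (Littlestone and Warmuth, 1986), selected largest first as in Besicovitch's covering argument. Set-pair inequalities were used to describe set families concisely by Balogh et al. (2015) and Nagy and Patkós (2015). The lower bounds use the method of Assouad (1983).

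## 5 Hard Simulators

All the examples have the same form. A *layout* consists of $H$ *hubs*, each with a fixed sign, and $Q$ *sites*, all distinct points of $\mathbb R^n$. Add a copy of the layout, translated by a large multiple of $(1,\dots,1)$. Let $P$ give mass $1/(4H)$ to each of the $2H$ hubs and $1/(4Q)$ to each of the $2Q$ sites.

For $\xi\in\{\pm1\}^Q$, let $\phi_\xi:\mathbb R^n\to[-1,1]$ be measurable. It must equal the hub's sign at each hub, $\xi_i$ at site $i$, and the opposite signs on the copy.

Fix a function $h$ of the parameter with $|h|\le1$ and prior mean zero, which is not almost surely zero. Then $\Delta=\int h(\theta)\ell(\theta,\cdot)\,p(d\theta)$ is nonzero, since $\ell$ is characteristic. For $0<\alpha\le1/2$, define
$$p_\xi(dx\mid\theta)=(1+\alpha h(\theta)\phi_\xi(x))\,P(dx).$$
This is a simulator because $\int\phi_\xi\,dP=0$. Its prior predictive law is $P$, and $f=\mu_\Theta+\alpha\phi_\xi\Delta$, where $\mu_\Theta$ embeds the prior. The following lemma is proved in Appendix A.5.

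**Lemma 5.1.** *Let $\alpha^2=\min\{1/4,Q/(8m)\}$ and $c_0=\|\Delta\|^2/32$. Every algorithm that makes $m$ adaptive calls has risk at least $c_0\min\{1,Q/m\}$ for some $\xi$.*

### 5.1 Four Statistics: Proof of Theorem 3.3

If $s\le3$ or $K<8$, then $\Gamma\le C_s$. Place one hub and $Q=\lfloor1/(4t)\rfloor$ sites far apart along the first axis. Each atom has mass at least $t$ and a box of its own, on which we take $\phi_\xi$ constant. Lemma 5.1 gives the claim.

Otherwise $r\ge2$, and we use only the first $2r\le s$ statistics. Let $k=\lfloor K/2\rfloor-1\ge K/4$, or $k=\lceil r/t\rceil$ if $K=\infty$. After rescaling, every tolerance in $[1,2\cdot4^k]$ is allowed.

Among the vectors in $\{4,4^2,\dots,4^k\}^r$, at least $k^{r-1}/r$ have the same product of entries. Choose a set $\mathcal U$ of
$$U=\min\{\lceil k^{r-1}/r\rceil,\lfloor1/(8t)\rfloor\}\ge c_s\Gamma$$
such vectors. For distinct $u,u'\in\mathcal U$, some coordinate satisfies $u'_l\ge4u_l$.

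A *block* has sites $(u,w)$, positive hubs $(0,w)$ and negative hubs $(u,0)$, for $u,w\in\mathcal U$. Each hub gets the centered box with all $2r$ half-widths equal to one. Site $(u,w)$ has two candidate boxes, both centered at it:
$$A^+_{u,w}=\prod_l[-u_l,3u_l]\times\prod_l[w_l-1,w_l+1],\qquad A^-_{u,w}=\prod_l[u_l-1,u_l+1]\times\prod_l[-w_l,3w_l].$$
The first contains the positive hub $(0,w)$, and the second the negative hub $(u,0)$.

If $u\ne u'$, then $u'_l-1>3u_l$ for some $l$, so $A^+_{u,w}$ and $A^-_{u',w'}$ are disjoint. The same holds if $w\ne w'$. A hub's box misses every box of the opposite sign, because all entries of $u$ and $w$ are at least four.

Assign any signs to the sites, and give each site the box of its sign. The positive and negative boxes then form disjoint compact subsets of $\mathbb R^{2r}$. We may take $\phi_\xi$ smooth and equal to $\pm1$ near them, and likewise, with opposite signs, on the copy.

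Let the layout consist of $b=\lfloor1/(8Ut)\rfloor\ge1$ distant blocks. Each hub has mass $1/(8Ub)\ge t$, so every $p_\xi$ is $(s,t,0,0)$-tunable. There are $Q=U^2b\ge U/(16t)$ sites, and Lemma 5.1 completes the proof. ∎

Atoms are not essential. The hubs are interior to their boxes, so each atom can be spread smoothly over a small ball.

### 5.2 Full Covariances

**Proposition 5.2.** *Let $n=3$, and let the oracle use any ellipsoid centered at $y$ in place of a box. For every $m$, the minimax risk with $t=1/8$ and $\eta=\delta=0$ is at least $c_0$.*

*Proof.* Put hubs at $\pm e_3$, with the corresponding signs, and $Q=m$ sites on the unit circle in the plane $x_3=0$. A site $y$ is the midpoint of the positive segment $[e_3,2y-e_3]$ and of the negative segment $[-e_3,2y+e_3]$. Segments of different sites lie in different half-planes bounded by the third axis, and each meets that axis only at its hub. So segments with different sites and different signs are disjoint. Use thin ellipsoids around the segments and small balls around the hubs, and apply Lemma 5.1. ∎

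### 5.3 Bias Controlled Only on the Support

**Proposition 5.3.** *Let tolerances be unrestricted, and require condition 3 only for $x$ in the support of $P$. If $n=2d$ and $s\le d$, the minimax risk with $t=1/8$ and $\eta=\delta=0$ is at least $c_0\min\{1,\binom ds/m\}$.*

*Proof.* Put hubs at $\pm(1,\dots,1)$, and a site at $(\mathbf 1_S,-\mathbf 1_S)$ for each $s$-subset $S$ of $[d]$. Use tolerance $1/4$. Constraining the coordinates $S$ in the first half captures only that site and the positive hub. Constraining them in the second half captures only that site and the negative hub. Each hub is isolated by one coordinate. Apply Lemma 5.1. ∎

## 6 Conclusion

An oracle that tunes one tolerance per statistic for each observation can be matched under any law of the statistics, with logarithmic dependence on the number of candidates. The overhead is logarithmic when at most three statistics are used at once. From four onward it is $\min\{K^{\lfloor s/2\rfloor-1},1/t\}$, up to logarithms. Predicting held-out parameters attains these bounds, whereas the maximized marginal surrogate likelihood asymptotically ignores relevance. The exact logarithmic factors, and an efficient algorithm with the same guarantee, remain open.

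## A Theoretical Guarantees

Section A.1 shows that few records make all the oracle's claims admissible. Section A.2 shows that this forces Algorithm 3.1 to be accurate. Section A.3 gives two standard estimates, and Section A.4 combines these into Theorem 3.2. Sections A.5 and A.6 prove Lemma 5.1 and Theorem 3.1.

### A.1 Few Records Suffice

Fix the anchors and a finite list of points. Suppose each point $y$ has a claim $c(y)=(a(y),S(y))$, with $|y_l-z_{a(y),l}|\le\epsilon_{\max}$ for $l\in S(y)$.

For $u\ge0$, let $\langle u\rangle=0$ if $u\le\epsilon_{\min}$. Otherwise let $\langle u\rangle$ be the least integer power of two that is at least $u$. On $[0,\epsilon_{\max}]$ this function takes at most $K+2\le3K$ values. Also,
$$\langle u'\rangle\le\langle u\rangle\quad\Longrightarrow\quad|u'-u|\le\max(u,\epsilon_{\min}).\tag{A.1}$$
Indeed, if $\langle u\rangle=0$ then both numbers lie in $[0,\epsilon_{\min}]$, and otherwise $0\le u'\le2u$.

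A *task* is a pair $(y,c')$ such that $c(y)$ must answer $c'$ at $y$. Its weight is
$$\sum_{l\in I_y(c(y),c')}\langle|y_l-z_{a(y),l}|\rangle.$$
Start with no records, and process the tasks in order of nonincreasing weight. If $a(y)$ does not yet reach $M(y,c')$, add the record $(y,c(y))$.

The box of this record contains $y$, so it settles every task at $y$. Hence each point adds at most one record, and at the end $c(y)$ is admissible at $y$ for every point in the list.

**Lemma A.1.** *Each anchor receives at most*
$$\Lambda=\min\{4^sN,\ 8^s(s+1)(4sK)^{r-1}\}$$
*records.*

*Proof.* Fix an anchor $z$. List the tasks $(y_j,c'_j)$ that add a record to it, in processing order. Write $S_j=S(y_j)$, and let $z'_j$ and $S'_j$ be the anchor and coordinate set of $c'_j$. Put
$$T_j=\{l\in S'_j:|y_{j,l}-z'_{j,l}|<|y_{j,l}-z_l|\},\qquad I_j=T_j\cap S_j.$$
Then $|T_j|\le s$ and $|I_j|\le r$.

For $i<j$, the boxes $M(y_i,c(y_i))$ and $M(y_j,c'_j)$ are disjoint, since task $j$ added a record. So their intervals in some coordinate $l\in S_i\cap S'_j$ are disjoint. The first interval contains $z_l$. The second contains $z'_{j,l}$ and $y_{j,l}$. For this $l$ we obtain
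$$l\in S_i\cap T_j,\qquad|y_{i,l}-z_l|<|y_{i,l}-z'_{j,l}|,\qquad|y_{j,l}-y_{i,l}|>\max(|y_{i,l}-z_l|,\epsilon_{\min}).\tag{A.2}$$

*First bound.* Consider only the tasks whose opposing claim has a given anchor $z'$. Let
$$F_j=\{l\in S_j:|y_{j,l}-z_l|<|y_{j,l}-z'_l|\}.$$
Then $F_j\cap T_j=\emptyset$, while (A.2) gives $F_i\cap T_j\ne\emptyset$ for $i<j$. Frankl's (1982) skew form of Bollobás's theorem states that a sequence of pairs of sets of size at most $s$ with these two properties has length at most $\binom{2s}s\le4^s$. There are $N$ choices for the opposing anchor.

*Second bound.* Label the coordinates independently by $0$, $+$ or $-$, with probabilities $1/2$, $1/4$ and $1/4$. Keep task $j$ if both of the following hold:

- every $l\in S_j$ is labeled by the sign of $y_{j,l}-z_l$, with zero counted as positive;
- every $l\in T_j\setminus S_j$ is labeled $0$.

Each task is kept with probability at least $8^{-s}$. It suffices to show that no labeling keeps more than $(s+1)(4sK)^{r-1}$ tasks.

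Write $\rho_{j,l}=\langle|y_{j,l}-z_l|\rangle$. Take kept tasks $i<j$ and the coordinate $l$ from (A.2). Since $l\in S_i$, its label is nonzero. Since $l\in T_j$, this forces $l\in I_j$. So $y_{i,l}$ and $y_{j,l}$ lie on the same side of $z_l$. Comparing the last inequality in (A.2) with (A.1) gives
$$\rho_{j,l}>\rho_{i,l}\quad\text{for some }l\in S_i\cap I_j.\tag{A.3}$$

Call a set of kept tasks a *$d$-group* if there is a set $E$ of $d$ coordinates, contained in every member's $I_j$, on which all members have the same $\rho_j$. Let $i$ be the first member of a nonempty group. By (A.3), every other member $j$ has a coordinate in $(S_i\cap I_j)\setminus E$. There are at most $s$ possibilities for this coordinate $l$.

If $d=r-1$, then $I_j=E\cup\{l\}$. Two members $j<j'$ with the same $l$ would satisfy $\rho_{j',l}>\rho_{j,l}$, by (A.3). Task $j'$ would then be heavier than task $j$, contrary to the processing order. Thus an $(r-1)$-group has at most $s+1$ members.

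If $d<r-1$, sort the members other than $i$ by $l$ and $\rho_{j,l}$. This yields at most $3sK$ groups of order $d+1$. So the size bound grows by a factor of at most $3sK+1\le4sK$ at each step down in $d$. All kept tasks together form a $0$-group, which proves the bound. When $r=1$ there is no such step, and $K$ may be infinite. ∎

### A.2 Accuracy of a Rule

Fix a tunable simulator. Call $y$ *served* if $y\in G$ and $R(y,\epsilon(y))$ contains an anchor. Its claim $c(y)$ consists of the first such anchor and the finite coordinates of $\epsilon(y)$. Then
$$M(y,c(y))\subseteq R(y,\epsilon(y)).\tag{A.4}$$
Call an anchor *active* if it lies in $R(y,\epsilon(y))$ for some $y\in G$.

**Lemma A.2.** *Suppose every record of $g$ has the form $(x,c(x))$ with $x$ served, and $\|v_a-f(z_a)\|\le2\eta+\zeta$ for every active anchor. If $y$ is served and $c(y)$ is admissible at $y$, then*
$$\|g(y)-f(y)\|\le11\eta+3\zeta.$$

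*Proof.* Let $a$ be the anchor of $c=c(y)$. Suppose $b$ reaches $M(y,c)$. Then $b$ is active, and $z_a$ and $z_b$ lie in two intersecting boxes of the form (A.4). On each box, $f$ varies by at most $2\eta$. Hence $\|f(z_a)-f(z_b)\|\le4\eta$, and so $D(c)\le8\eta+2\zeta$.

Let $\hat c$ be the selected claim, with anchor $\hat a$. Both $c$ and $\hat c$ are admissible, and one must answer the other.

- If $\hat c$ must answer $c$, then $\hat a$ reaches $M(y,c)$, so $\|v_a-v_{\hat a}\|\le D(c)$.
- If $c$ must answer $\hat c$, then $a$ reaches $M(y,\hat c)$, so $\|v_a-v_{\hat a}\|\le D(\hat c)\le D(c)$.

Finally, $\|v_a-f(y)\|\le3\eta+\zeta$. ∎

### A.3 Two Standard Estimates

For a box $A$, let $\bar v_A=\mathbb E[f(X)\mid X\in A]$. Let $\hat v_A$ be the average of $\ell(\theta_j,\cdot)$ over the members of batch II with output in $A$, or over the whole batch if there are none.

**Lemma A.3.** *For at most $N$ fixed boxes, each of mass at least $t$,*
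$$\mathbb E\max_A\|\hat v_A-\bar v_A\|^2\le\frac{36+32\log(2N)}{mt}.$$

*Proof.* By Chernoff's bound, a box receives fewer than $mt/2$ outputs with probability at most $e^{-mt/8}$. Given $k\ge1$ outputs, the error has mean at most $k^{-1/2}$ and bounded differences $2/k$. By McDiarmid's inequality, it exceeds $(1+\sqrt{2u})/\sqrt k$ with probability at most $e^{-u}$. Therefore
$$\mathbb P\big(\|\hat v_A-\bar v_A\|^2>(4+32u)/(mt)\big)\le2e^{-u}$$
for $0\le u\le mt/8$. For larger $u$ this holds because the squared error is at most four. Take a union bound and integrate over $u$. ∎

**Lemma A.4.** *Let $\mathcal E(g)=\int\|g-f\|^2\,dP$. Conditionally on batches I and II,*
$$\mathbb E\,\mathcal E(\hat f)\le\min_g\Big\{\mathcal E(g)+\frac8m\log\frac1{w_0(g)}\Big\}.$$

*Proof.* Write $Z_i=\ell(\theta_i,\cdot)$ and $\bar g_j=\sum_gw_j(g)g$. The map $v\mapsto\exp(-\|Z_i-v\|^2/8)$ is concave where $\|Z_i-v\|\le2$, so
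$$\sum_gw_{i-1}(g)\,e^{-\|Z_i-g(x_i)\|^2/8}\le e^{-\|Z_i-\bar g_{i-1}(x_i)\|^2/8}.$$
The product of the left sides over $i\le m$ equals $\sum_gw_0(g)\exp(-\sum_i\|Z_i-g(x_i)\|^2/8)$. Keeping one term gives
$$\sum_i\|Z_i-\bar g_{i-1}(x_i)\|^2\le\sum_i\|Z_i-g(x_i)\|^2+8\log\frac1{w_0(g)}.$$
Subtract $\sum_i\|Z_i-f(x_i)\|^2$, take expectations, and use the convexity of $\mathcal E$. ∎

### A.4 Proof of Theorem 3.2

Take $N=\lceil(\log m)/t\rceil$. If $N>m$, the claimed bound exceeds four for a suitable $C_s$, and there is nothing to prove. Otherwise
$$\mathbb P(Y\text{ is not served})\le\delta+(1-t)^N\le\delta+1/m.$$

Condition on batch I. We construct a comparison rule $g^*$, which may use knowledge of the oracle.

*Values.* For each active anchor $a$, fix an oracle box $A_a$ that contains it and is centered in $G$. Put $v_a=\hat v_{A_a}\in\mathcal V$, and choose the other values arbitrarily. Since $\|\bar v_{A_a}-f(z_a)\|\le2\eta$, the value hypothesis of Lemma A.2 holds with $\zeta=\max_a\|\hat v_{A_a}-\bar v_{A_a}\|$.

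*Records.* Run the procedure of Section A.1 on the served outputs of batch II. Break ties first by independent uniform marks attached to the points, and then by a fixed order of claims. Lemma A.1 gives $B\le N\Lambda$.

*Admissibility at $Y$.* Run the same procedure on those outputs together with $Y$, if it is served, giving $Y$ its own mark. The $m+1$ marked points are exchangeable, and at most $N\Lambda$ of them add a record. So $Y$ adds one with probability at most $N\Lambda/(m+1)$. If $Y$ is served and adds no record, then deleting its tasks does not change the run. In that case $c(Y)$ is admissible for the records of $g^*$.

Squared errors never exceed four. Lemma A.2 therefore gives, after averaging over batch I,
$$\mathbb E\,\mathcal E(g^*)\le242\eta^2+18\,\mathbb E\zeta^2+4\Big(\delta+\frac1m+\frac{N\Lambda}{m+1}\Big).$$
By Lemmas A.3 and A.4 and (3.1),
$$\mathbb E\,\mathcal E(\hat f)\le242\eta^2+4\delta+C_s\frac{N\Lambda\log(mn)}m.$$
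Finally, $N\le2(\log m)/t$ and $\Lambda\le C_s\Gamma\log m$. ∎

### A.5 Proof of Lemma 5.1

Let $\xi$ and $\xi'$ differ at one site. On the support of $P$, the two simulators differ only at that site and its copy, which have total mass $1/(2Q)$. For every $\theta$,
$$\mathrm{KL}\big(p_\xi(\cdot\mid\theta)\,\|\,p_{\xi'}(\cdot\mid\theta)\big)\le\chi^2\big(p_\xi(\cdot\mid\theta)\,\|\,p_{\xi'}(\cdot\mid\theta)\big)\le\frac{(2\alpha)^2}{1-\alpha}\cdot\frac1{2Q}\le\frac{4\alpha^2}Q.$$
By the chain rule, the laws of the adaptive transcripts have divergence at most $4m\alpha^2/Q\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two targets differ by $2\alpha\|\Delta\|$ at each of these two atoms. So for any output, the two integrated losses on these atoms sum to at least $\alpha^2\|\Delta\|^2/Q$. Their expectations under $\xi$ and $\xi'$ thus average at least $\alpha^2\|\Delta\|^2/(4Q)$. Summing over sites and averaging over $\xi$ gives risk at least $\alpha^2\|\Delta\|^2/4\ge c_0\min\{1,Q/m\}$. ∎

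### A.6 Proof of Theorem 3.1

Let $\bar p$ bound the densities, and let $\lambda_0>0$ bound $\lambda$ below. Put $L_m=(\log m)^{n-1}$ and $d_j=x_j-y$. Write
$$q=\sum_ja_jg_j(\epsilon),\qquad g_j(\epsilon)=\kappa_\epsilon(y,x_j)/m.$$

*Step 1: The weights.* Let $\hat C=m^{-1}\sum_j\ell_\beta(\theta_j,\cdot)\otimes\ell_\beta(\theta_j,\cdot)$ and $\hat\varphi=(\hat C+\lambda)^{-1}\mu_\Theta$. Evaluating $(\hat C+\lambda)\hat\varphi=\mu_\Theta$ at the $\theta_j$ shows that $a_j=\hat\varphi(\theta_j)$. Hence $|a_j|\le1/\lambda_0$.

For fixed $(\beta,\lambda)$, the law of large numbers gives $\hat C\to C:=\mathbb E\hat C$ in norm almost surely. So $\hat\varphi$ converges uniformly to $\varphi=(C+\lambda)^{-1}\mu_\Theta$. This limit is positive on a set of positive $\pi$-measure. Otherwise $\mu_\Theta=C\varphi+\lambda\varphi$ would be nonpositive $\pi$-almost everywhere, whereas it is strictly positive.

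Let $b_j=\max_{\beta,\lambda}(a_j)_+$. Almost surely, the averages $m^{-1}\sum_jb_j\,p(y\mid\theta_j)$ are bounded and have positive lower limit. Condition on the parameter sequence. The asserted limits do not depend on these averages, so by passing to subsequences we may assume they converge to a positive number.

*Step 2: The best single term.* We have
$$g_j(\epsilon)=G_j\prod_l\psi(|d_{j,l}|/\epsilon_l),\qquad G_j=\frac{(2\pi e)^{-n/2}}{m\prod_l|d_{j,l}|},\qquad\psi(u)=ue^{(1-u^2)/2}.$$
The function $\psi$ increases to $\psi(1)=1$ and then decreases. Put $\omega_j=(-\log|d_{j,l}|/\log m)_l$.

Substituting $v_l=-\log|d_l|$ shows that $\{d\in[-1,1]^n:\prod_l|d_l|<\tau\}$ has volume
$$2^n\int_{\log(1/\tau)}^\infty\frac{e^{-v}v^{n-1}}{(n-1)!}\,dv\sim\frac{2^n\tau\log^{n-1}(1/\tau)}{(n-1)!}\qquad(\tau\to0).$$
Under normalized volume on this set, $(v_l)_l/\log(1/\tau)$ converges to the uniform law $\sigma$ on the simplex. In particular $d\to0$ in probability. So the density may be replaced by $p(y\mid\theta_j)$, with an error that is uniformly negligible relative to the volume.

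Apply this with $\tau=b_j(2\pi e)^{-n/2}/(muL_m)$ for fixed $u>0$. The estimates are uniform over $b_j\ge\gamma>0$, and indices with $b_j<\gamma$ contribute $O(\gamma)$ in total. Letting $\gamma\to0$ gives, for some $c>0$,
$$\sum_j\mathbb P(b_jG_j>uL_m,\ \omega_j\in\cdot\,)\Longrightarrow(c/u)\,\sigma.$$

Independent, uniformly negligible points with a convergent mean measure converge to a Poisson process (Kallenberg, 2002, Chapter 16). So the points $(b_jG_j/L_m,\omega_j)$ converge to a Poisson process with intensity $cu^{-2}\,du\otimes\sigma$. Let $J$ maximize $b_jG_j$. Then $\omega_J\Rightarrow\sigma$. Both $b_JG_J/L_m$ and its gap to the second largest value converge in law to strictly positive variables.

*Step 3: All other terms.* Let $W(\epsilon)=\sum_jg_j(\epsilon)-\max_jg_j(\epsilon)$. We show that $\sup_\epsilon W(\epsilon)=o_p(L_m)$.

With probability tending to one, all $|d_{j,l}|\ge m^{-2}$. On this event each Gaussian factor is at most $m^2$. It is at most $m^{-2n}$ if $\epsilon_l>m^{2n}$, and at most $m^2\psi(m)$ if $\epsilon_l<m^{-3}$. Hence $\sum_jg_j\le1$ outside $[m^{-3},m^{2n}]^n$ for large $m$.

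Inside this range, round each $\epsilon_l$ up to a power of two. This reduces each $g_j$, and hence $W$, by a factor of at most $2^n$. Each value of $V=\prod_l\epsilon_l$ is shared by $O(L_m)$ rounded vectors.

Gaussian integration gives $\mathbb Eg_j\le\bar p/m$, $\mathbb E\sqrt{g_j}=O(\sqrt{V/m})$ and $\mathbb Eg_j^2=O(1/(m^2V))$. Also $W^2\le\sum_{i\ne j}g_ig_j$. By independence,
$$\mathbb EW=O(mV),\qquad\mathbb EW^2\le\bar p^2,\qquad\operatorname{Var}\sum_jg_j=O\big(1/(mV)\big).$$
Fix $\gamma>0$ and sum $\mathbb P(W>\gamma L_m)$ over the rounded vectors.

- For $mV\le1/L_m$, the first bound and Markov's inequality give $O(1/L_m)$.
- For $1/L_m<mV\le1$, the second bound gives $O((\log L_m)/L_m)$.
- For $mV>1$, Chebyshev's inequality for $\sum_jg_j$ gives $O(1/L_m)$.

All three tend to zero because $n\ge2$.

*Step 4: The maximizer.* By Steps 1 and 3, uniformly in all hyperparameters,
$$q=a_jg_j(\epsilon)+o_p(L_m),$$
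where $j$ is the index of the largest $g_j(\epsilon)$. At $\epsilon=(|d_{J,l}|)_l$ we have $g_J=G_J\ge\lambda_0b_JG_J$. So with probability tending to one this index is $J$, and
$$\sup q\ge b_JG_J-o_p(L_m)>0.$$
A positive supremum is attained, since $q\to0$ when any tolerance tends to zero or infinity.

At a maximizer, let $\hat\jmath$ be the index of the largest $g_j$. Then
$$b_{\hat\jmath}\,G_{\hat\jmath}\prod_l\psi(|d_{\hat\jmath,l}|/\hat\epsilon_l)\ge b_JG_J-o_p(L_m).$$
The gap from Step 2 forces $\hat\jmath=J$ with probability tending to one, and the product then tends to one. Thus $\hat\epsilon_l/|d_{J,l}|\to1$ for every $l$. Step 3 gives $g_J(\hat\epsilon)/\sum_jg_j(\hat\epsilon)\to1$, and $\omega_J\Rightarrow\sigma$ gives the limit law. ∎
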